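\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\title{A first-event proof of the time-change theorem\\ for Marked Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit tests for Hawkes models rest on the time-change theorem, which
turns the observed events into a unit-rate Poisson process. Bonnet, Dion-Blanc
and Sadeler Perrin state this theorem for linear multidimensional marked Hawkes
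processes and prove it with an exponential martingale. We give a proof that
needs no stochastic calculus. The definition of the intensity, applied to one
nonnegative function that sees only the first event falling in a given set,
yields the probability that the set is empty. These probabilities identify the
Poisson law. The computation treats the components, their superposition and the
marks together, and it shows that the rescaled components are independent. We
also give a precise meaning to the converse implications and prove them.
\end{abstract}

\section{Introduction}

\paragraph{State of the art.}
In the model of \citet{hawkes}, every event raises the rate of later events.
Since \citet{ogata}, the fit of such a model has commonly been checked by
measuring time with the compensator and comparing the result with a Poisson
process. The theorem behind this practice is due to \citet{meyer} and
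\citet{papangelou}, and it contains the characterization of the Poisson process
by \citet{watanabe}. \citet{brownnair} gave a simplified proof of the
multivariate theorem, and \citet{vjs} treated general marks. We consider the
version for marked Hawkes processes in \citet[Theorem~3.3]{bds}, which supports
the goodness-of-fit procedures of that article.

There are three usual types of proof. The first inverts the compensator, applies
optional stopping, and concludes by Watanabe's theorem \citep{bremaud}. The
second builds an exponential process from all past events. One shows that it
solves a stochastic integral equation, verifies that it is a martingale, and
passes to the limit to obtain the generating functional. This is the route of
\citet[Section~14.6]{dvj2}, which \citet{bds} follow for the direct implication.
The third computes the law of the successive gaps. In its elementary form
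\citep{brown2002,surf}, it starts from the survival formula
$\exp(-\int\lambda)$ and uses the fact that the intensity is known in advance up
to the next event. This fails for one component of a multidimensional process,
whose intensity also jumps at the events of the other components.

\paragraph{Our contribution.}
We obtain all the direct implications by looking at a single event, the first
one whose rescaled image falls in a given set. The computation consists of the
definition of the intensity and the formula $\int e^{A}\,dA=e^{A}-1$. It involves
no product over events, no differential or integral equation, no martingale to be
verified, no inverse of the compensator and no induction over gaps. The converse
implications are proved separately, by a $\pi$-system argument and by undoing the
rescaling. Every result we use is proved here, apart from basic measure theory
and the elementary properties of Poisson processes.

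The time-change principle is classical, and our contribution is this short route
to it. That void probabilities identify a Poisson process is a theorem of
\citet{renyi}. The identity in Proposition~\ref{prop:void} is a degenerate case
of the mean-one property of the exponential martingale. We observe that this case
is enough and that it can be checked directly. The closest ideas known to us are
the classical proof that a continuous compensator is exponentially distributed at
its jump time (see the exposition of \citealp{lowther}) and the work of
\citet{kallenberg} on predictable images of one marked stopping time, where the
Poisson process is reached by iteration. We have not had access to the full text
of \citet{brownnair}, so we make no claim of priority over it. The reconstruction
of a process from its Poisson clocks is the idea of \citet{kurtz}; for a single
clock, see \citet[Section~7.4]{dvj1} and \citet{surf}.

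\paragraph{Organization of the article.}
Section~\ref{sec:model} fixes the notation and the model.
Section~\ref{sec:results} states two propositions and the time-change theorem,
and Section~\ref{sec:discussion} comments on the non-linear model. The proofs are
in Appendices~\ref{app:void}--\ref{app:theo}.

\section{Exponential Hawkes Processes}\label{sec:model}

The theorem is an equivalence, so we first describe an arbitrary marked point
process and then say when it is a Hawkes process.

\paragraph{Notation for point processes.}
A marked point process $N$ is a finite or infinite sequence of events
$(T_k,c_k,\kappa_k)$. The times $0<T_1<T_2<\cdots$ have no finite accumulation
point, $c_k\in\{1,\dots,d\}$ is the component, and $\kappa_k\in\R$ is the mark.
The events of component $i$ are written $(T^i_k,\kappa^i_k)$, and $N^i(t)$ counts
those in $(0,t]$. We suppose that $N$ is adapted to a filtration
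$(\cF_t)_{t\ge0}$.

The predictable $\sigma$-field on $\Omega\times(0,\infty)$ is generated by the
sets $G\times(r,\infty)$ with $r\ge0$ and $G\in\cF_r$. Adapted left-continuous
processes are predictable. A random function $H(t,i,\kappa)$, or a random set of
points $(t,i,\kappa)$, is called predictable if it is measurable for the product
of this $\sigma$-field with the Borel sets in $(i,\kappa)$.

Let $f$ be a probability density on $\R$, with distribution function $F$. Let
$\lambda^1,\dots,\lambda^d$ be nonnegative predictable processes with locally
integrable paths. We say that $N$ has \emph{intensities $\lambda^i$ and mark
density $f$} if
\begin{equation}\label{eq:intensity}
\E\sum_k H(T_k,c_k,\kappa_k)
=\E\sum_{i=1}^d\int_0^\infty\!\!\int_\R
H(t,i,\kappa)\,\lambda^i(t)f(\kappa)\,d\kappa\,dt
\end{equation}
for every predictable $H\ge0$. For a process without components or without
marks, the corresponding variable is deleted. This is the standard definition
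\citep[Chapters~II and~VIII]{bremaud}. For functions $H$ that do not depend on
$\kappa$, it is the monotone class form of the statement that each
$N^i(t)-\int_0^t\lambda^i(s)\,ds$ is a local martingale. The factor $f$ expresses
that each mark is drawn with density $f$, independently of the time and component
of its event and of the earlier history.

\paragraph{Linear Multidimensional Marked EHP.}
Let $\theta$ collect constants $m_i\ge0$, $a_{ij}\ge0$, $b_{ij}>0$ and measurable
functions $\phi_{ij}:\R\to(0,\infty)$. To any marked point process we associate
\begin{equation}\label{eq:hawkes}
\lambda^i_\theta(t)=m_i+\sum_{j=1}^d\eta_{ij}e^{-b_{ij}t}
+\sum_{j=1}^d\ \sum_{k:\,T^j_k<t}a_{ij}\,\phi_{ij}(\kappa^j_k)\,
e^{-b_{ij}(t-T^j_k)}.
\end{equation}
The finite $\cF_0$-measurable variables $\eta_{ij}\ge0$ carry the contribution of
the events up to time $0$. Both an empty past ($\eta=0$) and a stationary past
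are thus covered. We put
\[
\Lambda^i_\theta(t)=\int_0^t\lambda^i_\theta(s)\,ds,\qquad
\lambda_\theta=\sum_{i=1}^d\lambda^i_\theta,\qquad
\Lambda_\theta=\sum_{i=1}^d\Lambda^i_\theta .
\]

\begin{defi}
The process $N$ is a Linear Multidimensional Marked Exponential Hawkes Process
(EHP) if it has intensities $\lambda^i_\theta$ and mark density $f$.
\end{defi}

The functions $F$, $\Lambda^i_\theta$ and $\Lambda_\theta$ are automatically
continuous. Each term of \eqref{eq:hawkes} stays positive once it is positive.
Hence, for $\Lambda=\Lambda^i_\theta$ or $\Lambda=\Lambda_\theta$,
\begin{equation}\label{eq:strict}
r<t\ \text{ and }\ \Lambda(t)>0\quad\Longrightarrow\quad\Lambda(r)<\Lambda(t).
\end{equation}
This property is needed only for the converse implications.

\section{Rescaling and its theoretical properties}\label{sec:results}

\subsection{Void probabilities}

The following identity is the only step of the direct proof where the dynamics of
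the process matter.

\begin{prop}\label{prop:void}
Suppose that \eqref{eq:intensity} holds. Let $D$ be a predictable set, and put
\[
A(t)=\sum_{i=1}^d\int_0^t\!\!\int_\R
\one_D(s,i,\kappa)\,\lambda^i(s)f(\kappa)\,d\kappa\,ds .
\]
If $A(\infty)$ is almost surely bounded by a constant, then
\[
\E\big[e^{A(\infty)}\,\one_{\{\text{no event of $N$ lies in $D$}\}}\big]=1 .
\]
\end{prop}

The proof is in Appendix~\ref{app:void}. When $A(\infty)$ is a constant, the
proposition says that $D$ contains no event with probability $e^{-A(\infty)}$.
Rescaling supplies many sets of this kind.

Write $\mathbb{X}=\R_+\times\{1,\dots,d\}\times[0,1]$, where $\R_+=[0,\infty)$.
Let $|\cdot|$ denote Lebesgue measure on these $d$ strips. A unit-rate Poisson
process is one with mean measure $|\cdot|$. We use the theorem of \citet{renyi}
in the following form; see also \citet[Chapter~6]{lastpenrose}.

\begin{prop}\label{prop:renyi}
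Let $\xi$ be a point process on a Borel set $W\subset\mathbb{X}$, possibly with
multiple points. Suppose that $\P(\xi(B)=0)=e^{-|B|}$ and $\E\,\xi(B)=|B|$ for
every bounded Borel set $B\subset W$. Then $\xi$ is a unit-rate Poisson process
on $W$.
\end{prop}

The standard argument is recalled in Appendix~\ref{app:renyi}. Both propositions
and their proofs hold unchanged when the mark coordinate is deleted.

\subsection{The time-change theorem}

An intensity is relative to a history, so the Poisson property equivalent to it
must also be relative to that history. For a clock $\Lambda=\Lambda^i_\theta$ or
$\Lambda=\Lambda_\theta$, the information gathered while the clock reads at most
$s$ is
\[
\cG_s=\sigma\big(G\cap\{\Lambda(r)\le s\}:\ r\ge0,\ G\in\cF_r\big).
\]
These $\sigma$-fields increase with $s$. A process rescaled by $\Lambda$ is a
\emph{unit-rate Poisson process relative to the history} if it is a unit-rate
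Poisson process and, for each $s\ge0$, its restriction to the times in
$(s,\infty)$ is independent of $\cG_s$.

\begin{theo}\label{theo:main}
Let $N$ be a marked point process, and define $\lambda^i_\theta$ by
\eqref{eq:hawkes}.
\begin{enumerate}
\item[(i)] Fix $i$ and suppose that $\Lambda^i_\theta(\infty)=\infty$ almost
surely. Then $(T^i_k)_k$ has intensity $\lambda^i_\theta$ if and only if
$(\Lambda^i_\theta(T^i_k))_k$ is a unit-rate Poisson process on $\R_+$ relative
to the history.

\item[(ii)] Suppose that $\Lambda_\theta(\infty)=\infty$ almost surely. Then the
superposition $(T_k,\kappa_k)_k$ has intensity $\lambda_\theta$ and mark density
$f$ if and only if $\overline N=(\Lambda_\theta(T_k),F(\kappa_k))_k$ is a
unit-rate Poisson process on $\R_+\times[0,1]$ relative to the history.

\item[(iii)] Suppose that $N$ is a Linear Multidimensional Marked EHP and that
$\Lambda^i_\theta(\infty)=\infty$ almost surely for all $i$. Then the processes
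$\overline N^i=(\Lambda^i_\theta(T^i_k),F(\kappa^i_k))_k$ are unit-rate Poisson
processes, and $\eta,\overline N^1,\dots,\overline N^d$ are independent.
Conversely, every marked point process with these two properties, and with the
same law of $\eta$, has the same law as $N$.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:theo}. Parts (i) and (ii) are the two
equivalences of \citet[Theorem~3.3]{bds}, with the history made explicit. In
particular, for a Hawkes process the rescaled sequences in (i) and (ii) are
unit-rate Poisson processes in the ordinary sense. Part (iii) adds the
independence of the components and a converse that involves only laws. For $d=1$
and $\eta=0$, it says that $N$ has the Hawkes law exactly when $\overline N$ has
the Poisson law. No stationarity or moment condition is needed.

\begin{rem}
For $d\ge2$, the law of a single rescaled process cannot give a converse. Take
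$d=2$, $m_1=m_2=1$, $\eta=0$, and independent marks with density $f$.

First, it does not determine the law of the original times. Let $a_{12}>0$ be the
only nonzero interaction, and assign every point of a Poisson process of rate
$\rho$ to component $1$. Then $\Lambda^1_\theta(t)=t$ and $\Lambda_\theta(t)=2t$.
The rescaled process is unit-rate Poisson in (i) if $\rho=1$, and in (ii) if
$\rho=2$. The Hawkes process, however, has $\E N^1(t)>t$ and
$\E[N^1(t)+N^2(t)]>2t$ for $t>0$.

Second, it does not determine the intensity. Let all $a_{ij}=0$. Take for $N^2$ a
unit-rate Poisson process. Take for $N^1$ its translate by $1$, completed by an
independent unit-rate Poisson process on $(0,1]$. Both rescaled components are
unit-rate Poisson. Yet $N^1$ does not have intensity $1$, because its events after
time $1$ are known in advance. Similarly, in (ii), one can label a Poisson process
of rate $2$ so that $c_k$ reveals whether $T_{k+1}-T_k>1$. See \citet{gerhard}
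for the practical consequences of testing components separately.
\end{rem}

\section{Discussion}\label{sec:discussion}

The direct implications use \eqref{eq:intensity} and the divergence of the clock,
but not the form \eqref{eq:hawkes}. They therefore hold for other kernels. They
also hold for the non-linear model, in which $a_{ij}$ and $\eta_{ij}$ may be
negative and $\lambda^i_\theta$ is the positive part of the right-hand side of
\eqref{eq:hawkes}.

\citet{bds} leave that model aside because its compensator might stay bounded.
For the superposition this cannot happen if $\sum_i m_i>0$. Indeed,
\eqref{eq:intensity} with $H=\one_{\{\Lambda_\theta(t)\le n\}}$ gives
$\E\,\#\{k:\Lambda_\theta(T_k)\le n\}\le n$ for every $n$. On the event
$\{\Lambda_\theta(\infty)<\infty\}$ there are thus almost surely finitely many
events. But then $\lambda_\theta(t)\to\sum_i m_i>0$, a contradiction. Hence
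$\overline N$ is a unit-rate Poisson process, however strong the inhibition. For
an individual component, divergence remains a hypothesis.

Finally, the theorem concerns a fixed parameter $\theta$. It does not address the
bias that appears in tests when $\theta$ is replaced by an estimate.

\appendix

\section{Proof of Proposition \ref{prop:void}}\label{app:void}

Let $S$ be the time of the first event lying in $D$, with $S=\infty$ if there is
none. The processes $A(t)$ and $\one_{\{t\le S\}}$ are adapted and
left-continuous, so we may apply \eqref{eq:intensity} to
\[
H(t,i,\kappa)=\one_D(t,i,\kappa)\,\one_{\{t\le S\}}\,e^{A(t)} .
\]
Only the event at time $S$ contributes to the left-hand side. Since $A$ is
absolutely continuous, we get
\[
\E\big[e^{A(S)}\one_{\{S<\infty\}}\big]
=\E\int_0^S e^{A(t)}A'(t)\,dt
=\E\big[e^{A(S)}\big]-1 .
\]
All terms are finite because $A$ is bounded. Subtracting gives
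$\E[e^{A(\infty)}\one_{\{S=\infty\}}]=1$. \qed

\section{Proof of Proposition \ref{prop:renyi}}\label{app:renyi}

Let $\Pi$ be a unit-rate Poisson process on $W$. The events ``no point in $B$'',
for bounded Borel sets $B$, are stable under intersection. The laws of $\xi$ and
$\Pi$ agree on these events, hence on the $\sigma$-field they generate. The number
$\xi^*(B)$ of \emph{distinct} points in $B$ is measurable for this $\sigma$-field,
being the limit of the number of dyadic cells $C$ of side $2^{-n}$ with
$\xi(B\cap C)>0$. Thus $\xi^*$ has the law of $\Pi^*=\Pi$. Finally,
$\xi(B)\ge\xi^*(B)$ and both have mean $|B|<\infty$, so $\xi=\xi^*$ almost
surely. \qed

\section{Proof of Theorem \ref{theo:main}}\label{app:theo}

We omit the subscript $\theta$.

\paragraph{Direct implications.}
Suppose that \eqref{eq:intensity} holds and that every $\Lambda^i$ tends to
infinity. Let $M$ be the image of $N$ under the predictable map
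\[
\Phi(t,i,\kappa)=(\Lambda^i(t),\,i,\,F(\kappa))\in\mathbb{X}.
\]
As $\Lambda^i$ and $F$ are continuous and nondecreasing, we have, for $s\ge0$ and
$u\in[0,1]$,
\begin{equation}\label{eq:image}
\int_0^\infty\one_{\{\Lambda^i(t)\le s\}}\lambda^i(t)\,dt=s,\qquad
\int_\R\one_{\{F(\kappa)\le u\}}f(\kappa)\,d\kappa=u .
\end{equation}
So, path by path, $\Phi$ sends the measure $\lambda^i(t)f(\kappa)\,dt\,d\kappa$
to $|\cdot|$.

Take an event $G$ with $\P(G)>0$ and a Borel set $W\subset\mathbb{X}$ such that
$\{\omega\in G,\ \Phi\in W\}$ is predictable. The basic case is $G=\Omega$ and
$W=\mathbb{X}$. For a bounded Borel set $B\subset W$, the set
$D=\{\omega\in G,\ \Phi\in B\}$ is predictable and has $A(\infty)=|B|\one_G$.
Proposition~\ref{prop:void}, and \eqref{eq:intensity} with $H=\one_D$, give
\[
\P(G^c)+e^{|B|}\,\P\big(G\cap\{M(B)=0\}\big)=1,\qquad
\E[\one_G\,M(B)]=\P(G)\,|B| .
\]
By Proposition~\ref{prop:renyi}, the restriction of $M$ to $W$ is a unit-rate
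Poisson process under $\P(\,\cdot\mid G)$.

For (iii), take $W=\mathbb{X}$ and $G\in\cF_0$. Then $M$ is a unit-rate Poisson
process independent of $\cF_0$. Its restrictions
$\overline N^1,\dots,\overline N^d$ to the $d$ strips are therefore independent
unit-rate Poisson processes, jointly independent of $\eta$.

For (ii), regard the superposition as a process with one component. For (i), do
the same with $(T^i_k)_k$ and delete the mark. In both cases, write $\Lambda$ for
the clock. The basic case gives the Poisson law. For the independence from the
history, take $G\in\cG_s$ and let $W$ be the set of points with time coordinate
greater than $s$. This choice is allowed: the events $G$ for which
$\{\omega\in G,\ \Lambda(t)>s\}$ is predictable form a $\sigma$-field, and it
contains the generators of $\cG_s$ because $\Lambda(r)\le s<\Lambda(t)$ forces
$t>r$.

\paragraph{Converse in (i) and (ii).}
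We treat (ii); for (i), use $T^i_k$ and $\Lambda^i$ and delete the mark. The two
sides of \eqref{eq:intensity}, written for the superposition with $H=\one_D$,
define two measures on the predictable sets $D$. We must show that they coincide.

Both vanish on $Z=\{\Lambda(t)=0\}$: the first because a Poisson process has no
point at time $0$, the second by \eqref{eq:image}. By the hypothesis and
\eqref{eq:image}, both give mass $\P(G)(s'-s)|C|$ to
\[
\{\omega\in G,\ s<\Lambda(t)\le s',\ F(\kappa)\in C\},
\]
for $0\le s\le s'<\infty$, $G\in\cG_s$ and Borel $C\subset[0,1]$. Together with
$Z$, these sets form a $\pi$-system of sets of finite mass, countably many of
which cover the space. The two measures thus agree on the $\sigma$-field
$\mathcal R$ that it generates, and on every predictable set in the completion of
$\mathcal R$.

It remains to see that this completion contains the generators of the predictable
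$\sigma$-field. We work outside the null set $Z$. For $G\in\cF_r$, property
\eqref{eq:strict} gives
\[
\{\omega\in G,\ t>r\}
=\bigcup_{s\in\mathbb{Q},\ s\ge0}\{\omega\in G,\ \Lambda(r)\le s<\Lambda(t)\},
\]
and this union belongs to $\mathcal R$ since $G\cap\{\Lambda(r)\le s\}\in\cG_s$.
Lastly, $\{\kappa\le x\}$ differs from $\{F(\kappa)\le F(x)\}$ only inside the
null set $\{F(\kappa)=F(x)\}$.

\paragraph{Converse in (iii).}
Consider any marked point process for which the $\overline N^i$ are unit-rate
Poisson processes. Almost surely, each $\overline N^i$ has infinitely many points,
their time coordinates are positive and distinct, and no mark coordinate belongs
to the countable set of values that $F$ takes more than once. On this event we
recover the process from $(\eta,\overline N^1,\dots,\overline N^d)$.

Suppose that the first $k\ge0$ events are known. Let $L^i$ be the function
$\Lambda^i$ computed from $\eta$ and these $k$ events alone, so that
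$L^i=\Lambda^i$ on $[0,T_{k+1}]$. Let $(s_i,u_i)$ be the earliest point of
$\overline N^i$ not used by these events, and put
\[
t_i=\inf\{t:L^i(t)\ge s_i\}\in(0,\infty].
\]
By \eqref{eq:strict}, $\Lambda^i$ first reaches $s_i>0$ exactly at the next event
of component $i$. Hence $t_i=T_{k+1}$ if $i=c_{k+1}$, and $t_i>T_{k+1}$ otherwise.
Therefore
\[
T_{k+1}=\min_i t_i,\qquad
c_{k+1}=\operatorname*{arg\,min}_i t_i,\qquad
\kappa_{k+1}=F^{-1}(u_{c_{k+1}}).
\]
This recursion expresses the process as a measurable function of
$(\eta,\overline N^1,\dots,\overline N^d)$, and the function depends only on
$\theta$ and $F$. Two processes for which this vector has the same law thus have
the same law. By the direct implication, this applies to the Hawkes process $N$
and any process as in the statement. \qed

\end{document}
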